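# Optimal Shortlists for Human-Algorithm Collaboration

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm often assists a person by narrowing $n$ options to a shortlist of $k$, from which the person picks one. Donahue, Gollapudi and Kollias (2024) modeled the two agents by Mallows rankings and asked which $k$ maximizes the chance of picking the best option. For independent rankings, their results cover $k=2$ at equal accuracies and $n=3$ otherwise. We determine, for every $n$ and every pair of accuracies, exactly when some shortlist beats both agents. We then show that the best length follows a *square-root law*. If each agent alone succeeds with probability $p$, the optimal $k$ is of order $p^{-1/2}$, uniformly in all parameters. For hard tasks and comparable accuracies, we find the sharp constant and show that the best shortlist asymptotically matches every way of combining the two full rankings.

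## 1. Introduction

Many predictive systems leave the final choice to a person. A diagnostic tool proposes a few conditions, a route planner a few routes, and a screening system a few applicants. The aim is *complementarity*: the pair should outperform both of its members (Bansal et al., 2021). Whether it does depends on how many options the algorithm shows. A short list may omit the best option, while a long list conveys little of what the algorithm knows.

Donahue, Gollapudi and Kollias (2024) formalized this tradeoff and posed the choice of list length as their central question. They proved that a list of two is complementary when the agents have independent, equally accurate Mallows rankings. For unequal accuracies, they gave sufficient conditions and a necessary condition in the case of three items. Two questions remain. For which agents is the optimal shortlist better than both of them? And how long is it?

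The first question has an exact answer. Some list beats the algorithm if and only if the list of two does. Some list beats the human if and only if the list that drops a single item does. Complementarity is therefore equivalent to two explicit inequalities. They permit large gaps in ability. With many items, a human who succeeds with probability $p$ benefits from an algorithm precisely when it succeeds with probability above $p^2$.

For the second question, we prove that equally accurate agents should use a list of length $\Theta(p^{-1/2})$. For hard tasks we obtain the leading constant, allowing any bounded ratio of accuracies. The same analysis tells us which agent should choose last. With three items it should be the more accurate one (Donahue et al., 2024). On hard tasks, that advice reverses at an explicit list length. Once the length is optimized, the two assignments have the same loss to leading order.

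## 2. Related Work

**Human-Algorithm Collaboration.** The closest work is Donahue et al. (2024), whose model of independent ("unanchored") rankings we use unchanged. Their proof for $k=2$ compares rankings by exchanging two items, and we use exchanges of this kind for two elementary bounds. They also study anchoring, which we do not. Song et al. (2025) consider shortlists when the agents' underlying preferences differ, and Straitouri et al. (2023) construct prediction sets for human experts by conformal prediction. Peng, Garg and Kleinberg (2025) show that calibration alone cannot guarantee complementarity. Kleinberg and Raghavan (2021) use noisy rankings to study competing decision makers.

**The Mallows Model.** The model and its pairwise probabilities are due to Mallows (1957), and its sequential construction appears in Fligner and Verducci (1986). Désir et al. (2016) compute its choice probabilities on arbitrary subsets. We use a mixture of product measures with geometric odds. Related structure appears in work on $q$-exchangeability (Gnedin and Olshanski, 2010) and Mallows product measures (Bufetov and Chen, 2024). The underlying integral is a case of Ramanujan's $q$-beta integral (Askey, 1980), and we prove the form that we need.

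## 3. Model for Shortlist Collaboration

There are $n=N+1\ge3$ items, numbered $0,1,\dots,N$ from best to worst. A Mallows ranking with parameter $q\in(0,1)$ gives each ordering probability proportional to $q^{\mathrm{inv}}$, where $\mathrm{inv}$ counts the pairs in the wrong order. The algorithm and the human draw independent rankings with parameters $a=e^{-\alpha}$ and $h=e^{-\eta}$. We call $\alpha$ and $\eta$ their *accuracies*.

The algorithm presents its top $k$ items. The human picks the one that comes first in their own ranking. Let $P_k$ be the probability that this is item $0$. With $[m]_q=1+q+\dots+q^{m-1}$, the agents acting alone succeed with probabilities
$$p_A=P_1=\frac1{[n]_a},\qquad p_H=P_n=\frac1{[n]_h}.$$
A length $k$ is *complementary* if $P_k>\max(p_A,p_H)$. We write $k^*$ for any maximizer of $P_k$. All proofs are in Appendix A.

For $T\subseteq\{1,\dots,N\}$, let $\|T\|$ be the sum of its elements, and let $v(T)$ be the probability that the human ranks $0$ above all of $T$. Let $\mathbb E_j$ average over sets of size $j$ with weights proportional to $a^{\|T\|}$. Then
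$$P_k=\frac{[k]_a}{[n]_a}V_{k-1},\qquad V_j=\mathbb E_j\,v(T).\tag{1}$$

The difficulty is that a Mallows ranking restricted to a subset need not be a Mallows ranking. However, the comparisons with item $0$ become independent after conditioning on one latent variable.

**Lemma 3.1.** *Draw $z>0$ from the probability measure*
$$\mu(dz)=\frac{1-h}{\eta}\,\frac{dz}{(1+z)(h+z)}.$$
*Given $z$, select each $t\in\{1,\dots,N\}$ independently with odds $zh^t$. The selected set has the law of the set of items that the human ranks above $0$. In particular,*
$$v(T)=\int Q_T\,d\mu,\qquad Q_T(z)=\prod_{t\in T}(1+zh^t)^{-1}.$$

For a single item, this recovers Mallows' formula for the probability that $d$ is ranked above $0$:
$$\varepsilon(d)=1-v(\{d\})=\frac{dh^d}{1-h^d}-\frac{(d+1)h^{d+1}}{1-h^{d+1}}.\tag{2}$$

It also gives the value of adding one item to the list. For $T=\{t_1<\dots<t_k\}$, define
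$$S=\sum_{r=1}^kh^{t_r},\qquad A(T)=\frac1S\sum_{r=1}^ka^{-r}h^{t_r},\qquad B(T)=\frac{S}{v(T)}\int zQ_T\,d\mu .$$

**Lemma 3.2.** *For $1\le k\le N$,*
$$P_{k+1}-P_k=\frac{a^k}{[n]_a}\,\mathbb E_k\big[v(T)\big(1-A(T)B(T)\big)\big].$$

An added item matters only when the human prefers it to the previous choice. Intuitively, $A\ge1$ measures the algorithm's evidence against that switch, and $1/B\ge1$ measures the human's evidence for it.

### 3.1 The Region of Complementarity

We first show that the smallest departure from each solo rule decides whether any departure helps.

**Proposition 3.3.** *Let $n\ge3$ and $a,h\in(0,1)$.*

1. *Some $k$ has $P_k>p_A$ if and only if $P_2>p_A$, which holds if and only if*
$$\frac1{[N]_a}\sum_{d=1}^Na^{d-1}\varepsilon(d)<\frac a{1+a}.\tag{A}$$
2. *Some $k$ has $P_k>p_H$ if and only if $P_{n-1}>p_H$, which holds if and only if*
$$\sum_{d=1}^N(h/a)^d>[N]_h.\tag{H}$$

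*Consequently, a complementary length exists if and only if both (A) and (H) hold.*

For three items, the conditions reduce to
$$\frac{h(1+h+h^2)}{1+2h}<a<\frac{h\,(1+\sqrt{5+4h})}{2(1+h)}.$$
This is the region that Donahue et al. (2024) bounded. With many items, $p_A\to1-a$ and $p_H\to1-h$, and the boundary takes a different form.

**Corollary 3.4.** *Condition (H) holds for all large $n$ if and only if $1-a>(1-h)^2$. Moreover, suppose $1-h=\theta(1-a)^2$, where $\theta>0$ is fixed and $a$ is sufficiently close to $1$. Then (A) holds for all large $n$ if $\theta>3/2$, and fails for all large $n$ if $\theta<3/2$.*

For example, with many items, a human who is right 30% of the time gains from any algorithm that is right more than 9% of the time.

### 3.2 Equally Accurate Agents

When $a=h$, we can evaluate every $P_k$ in terms of Gaussian binomial coefficients $\binom{\cdot}{\cdot}_q$.

**Proposition 3.5.** *Suppose $a=h=q$, and put $p=1/[n]_q$. Let $M$ be the best item on the shortlist. Then*
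$$\frac{P_k}{p}=\mathbb E\left[\binom{k-1+M}{M}\Big/\binom{k-1+M}{M}_q\right],\qquad \Pr(M=m)=q^{km}\binom{N-m}{k-1}_q\Big/\binom nk_q .$$
*In particular, every length $2\le k\le n-1$ is complementary.*

### 3.3 The Optimal Length

Fix an integer $K\ge1$. We call the agents *$K$-comparable* if $1/K\le\eta/\alpha\le K$.

**Proposition 3.6.** *There are $c,C,p_0>0$, depending only on $K$, such that $K$-comparable agents with $p_A\le p_0$ satisfy*
$$P_{k+1}>P_k\ \text{ for }1\le k\le c\,p_A^{-1/2},\qquad P_{k+1}<P_k\ \text{ for }C\,p_A^{-1/2}\le k\le N.$$
*If $a=h$, then $k^*\sqrt{p_A}$ lies between two universal positive constants, for every $n\ge3$ and every accuracy.*

To judge how much such a list achieves, we compare it with rules that see both rankings in full. A possibly randomized rule is *neutral* if relabeling the items relabels its output in the same way. This condition prevents the rule from reading the answer off the item numbers.

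**Proposition 3.7.** *Every neutral rule succeeds with probability at most $\bar p=1/[n]_{ah}$.*

The ceiling $\bar p$ is the success probability of a single agent with accuracy $\alpha+\eta$. Our next result shows that shortlists approach it. Define
$$\delta_A=1-\frac{[n]_{a^2h}}{[n]_{ah}},\qquad \delta_H=1-\frac{[n]_{ah^2}}{[n]_{ah}},\qquad k_0=\frac1{p_A}\sqrt{\frac{2\bar p\,\delta_H}{\delta_A}}.$$

**Proposition 3.8.** *Consider any sequence of $K$-comparable instances with $p_A\to0$. Uniformly for $k\sqrt{p_A}$ in a compact subset of $(0,\infty)$,*
$$\frac{P_k}{\bar p}=1-\delta_Ap_Ak-\frac{2\delta_H\bar p}{p_Ak}+O\big(p_A^{3/4}\big).\tag{3}$$
*Furthermore,*
$$\frac{k^*}{k_0}\to1,\qquad \frac{P_{k^*}}{\bar p}=1-\sqrt{8\delta_A\delta_H\bar p}+o\big(\sqrt{p_A}\big).\tag{4}$$

At equal accuracies, $\bar p/p=(1+q)/(1+q^n)$, and so
$$k^*\sim\frac{2}{\sqrt{(1+q^n)\,p}}.$$
This ranges from $\sqrt{2n}$ for nearly uniform rankings to $2/\sqrt p$ for very many items. It also follows that collaboration multiplies the success probability of equally accurate agents by less than $2$, and that this constant is sharp.

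### 3.4 Which Agent Should Choose Last

Now suppose that either agent can take either role. Let their accuracies be $\phi_1>\phi_2$ and their solo success probabilities be $p_1>p_2$. Put $k_\times=\sqrt{2\bar p/(p_1p_2)}$.

**Corollary 3.9.** *Suppose $1+1/K\le\phi_1/\phi_2\le K$, $n\phi_2\ge1/K$, $p_2\to0$, and $k/k_\times\to\theta\in(0,\infty)$. Eventually, it is strictly better for the more accurate agent to make the shortlist if $\theta<1$, and to make the final choice if $\theta>1$.*

The expression for $P_{k^*}$ in (4) is symmetric in the two agents. In this regime, then, the roles affect the leading shortfall from $\bar p$ at a fixed length, but not when each assignment uses its own optimal length.

## 4. Conclusion

For independent Mallows rankings, two inequalities decide whether a shortlist can beat both agents. For comparable agents on a hard task, the best list has length of order $p_A^{-1/2}$ and asymptotically adds their accuracies. The characterization of complementarity covers all parameters. Our formulas for the optimal length do not cover unequal agents on easy tasks or unbounded accuracy ratios. We also leave open whether $P_k$ is always unimodal in $k$.

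## Impact Statement

These results can inform how many options a decision aid displays. They assume that seeing the list does not change the person's ranking. Anchoring can remove the gains from collaboration (Donahue et al., 2024), so that assumption should be tested before the formulas are applied.

## Appendix A. Proofs

### A.1 Auxiliary Facts

We use three standard properties of a Mallows ranking with parameter $q$. Each follows by splitting the inversion count into separate contributions.

- **(M1)** A ranking of $1,\dots,N$ can be generated from the top. Step $i$ takes the $(G_i+1)$-th best remaining item, where the $G_i$ are independent and $\Pr(G_i=g)\propto q^g$ on $\{0,\dots,N-i\}$. The item taken lies between $G_i+1$ and $G_i+i$.
- **(M2)** The top $j$ items form the set $T$ with probability proportional to $q^{\|T\|}$. For the items $1,\dots,N$, the normalizer is $e_j=q^{j(j+1)/2}\binom Nj_q$. Given $T$, its $r$-th best member is in position $j$ with probability $q^{j-r}/[j]_q$.
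- **(M3)** Exactly $m$ items precede $0$ with probability $q^m/[n]_q$. This number is independent of the relative order of $1,\dots,N$, which is again Mallows.

Equation (1) follows from (M2) and (M3).

We also use Chebyshev's association inequality in the following form. Reweighting a distribution on the line by a nonnegative nonincreasing function cannot decrease the mean of a nonincreasing function. Nor can it increase the mean of a nondecreasing one.

### A.2 Proof of Lemma 3.1

Put $D(z)=\prod_{i=-1}^N(1+zh^i)$ and $J_m=\int_0^\infty z^mD(z)^{-1}dz$, which is finite for $0\le m\le N$. The mixture gives a set $U$ probability proportional to $h^{\|U\|}J_{|U|}$.

Let $g(z)=(1+z/h)/D(z)$, so that $g(z/h)=(1+zh^N)/D(z)$. For $m<N$, a change of variables in $\int z^mg(z/h)\,dz$ gives
$$J_m+h^NJ_{m+1}=h^{m+1}\big(J_m+J_{m+1}/h\big).$$
Thus $J_{m+1}/J_m=h^{-m}[m+1]_h/[N-m]_h$. By (M2), $e_{m+1}/e_m=h^{m+1}[N-m]_h/[m+1]_h$. Hence
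$$\Pr(|U|=m+1)=h\Pr(|U|=m).$$
Given its size, $U$ has probability proportional to $h^{\|U\|}$. By (M2) and (M3), this is the law of the set preceding $0$. ∎

To obtain (2), write the density of $\mu$ as $\eta^{-1}\big((h+z)^{-1}-(1+z)^{-1}\big)$ and use
$$\int_0^\infty\frac{dz}{(b+z)(1+xz)}=\frac{\log(1/(bx))}{1-bx}.$$
The lemma shows that $\varepsilon(d)$ decreases in $d$. Since $\mu$ does not depend on $N$, it also gives $v(\{1,\dots,j\})=1/[j+1]_h$.

### A.3 Proof of Lemma 3.2

The lists of lengths $k$ and $k+1$ both fail unless the longer list contains $0$, which has probability $[k+1]_a/[n]_a$. Condition on that list being $\{0\}\cup T$. Its last entry is $0$ with probability $a^k/[k+1]_a$, and is $t_r$ with probability $a^{k-r}/[k+1]_a$.

If the last entry is $0$, adding it turns failure into success with probability $v(T)$. If it is $t_r$, adding it turns success into failure exactly when $t_r$ is the only member of $T$ that the human ranks above $0$. By Lemma 3.1, this has probability $h^{t_r}\int zQ_T\,d\mu$. No other change is possible. Summing over $r$ and averaging over $T$ proves the lemma. ∎

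We will need two properties of $B$.

**Lemma A.1.** *For nonempty $T$, we have $h^{2N}\le B(T)\le h$, with $B(\{1,\dots,N\})=h$. Moreover,*
$$v(T)\big(1-B(T)\big)=\int\left[\frac{(1-h)z}{h+z}+\sum_{t\in T}\frac{z^2h^t(1-h^t)}{1+zh^t}\right]Q_T\,d\mu.\tag{5}$$

*Proof.* By Lemma 3.1, $B(T)$ is the probability that the human ranks $0$ second in $\{0\}\cup T$, divided by the probability that they rank it first. Exchanging the top two members of this set is a bijection from the former event to the latter. It removes between $1$ and $2N-1$ inversions, which gives the bounds. The value at the full set follows from (M3).

The function $zQ_T(z)/(h+z)$ vanishes at $0$ and at $\infty$. Integrating its derivative gives
$$\int\left[\frac{h(1+z)}{h+z}-\sum_{t\in T}zh^t\frac{1+z}{1+zh^t}\right]Q_T\,d\mu=0.$$
Now substitute $\frac{h(1+z)}{h+z}=1-\frac{(1-h)z}{h+z}$ and $\frac{1+z}{1+zh^t}=1+\frac{z(1-h^t)}{1+zh^t}$. ∎

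### A.4 Proof of Proposition 3.3

The first part rests on a comparison between the human's error against $j$ rivals and against one.

**Lemma A.2.** *Let $\gamma_j(x)=[2]_x[j]_x/[j+1]_x$. For $1\le j\le N$,*
$$1-V_j\ge\gamma_j(h)\,(1-V_1).$$

*Proof.* For $0<\sigma\le1$, define
$$F_j(u)=1-\prod_{r=1}^j(1+uh^r)^{-1},\qquad M_j(\sigma)=\int F_j(\sigma z)\,\mu(dz).$$
Then $M_1(h^\ell)=\varepsilon(\ell+1)$. Also $M_j(1)=h[j]_h/[j+1]_h$, so $M_j(1)/M_1(1)=\gamma_j(h)$.

**Step 1: compare $T$ with consecutive blocks.** Write $\lambda_r=t_r-r$ and $\sigma_r=h^{\lambda_r}$. The sequences $h^r$ and $\sigma_r$ are both nonincreasing, so
$$(1+zh^r\sigma_r)(1+zh^s\sigma_s)-(1+zh^r\sigma_s)(1+zh^s\sigma_r)=z(h^r-h^s)(\sigma_r-\sigma_s)\ge0.$$
Multiply the resulting inequalities over all pairs $(r,s)$, and then apply the arithmetic-geometric mean inequality:
$$Q_T(z)\le\prod_{s=1}^j\big(1-F_j(\sigma_sz)\big)^{1/j}\le1-\frac1j\sum_{s=1}^jF_j(\sigma_sz).$$
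Therefore $1-v(T)\ge\frac1j\sum_sM_j(\sigma_s)$.

**Step 2: compare a block with its first item.** A change of variables gives
$$M_j(\sigma)=\int F_jw_\sigma\,d\mu,\qquad w_\sigma(u)=\frac{\sigma(1+u)(h+u)}{(\sigma+u)(\sigma h+u)},$$
and $w_\sigma$ is nonincreasing. Next,
$$\frac{F_j(u)}{F_1(u)}=1+\frac{H(u)}{hu},\qquad H(u)=1-\prod_{r=2}^j(1+uh^r)^{-1}.$$
The product is log-convex, so $H$ is concave. Since $H(0)=0$, the ratio $F_j/F_1$ is nonincreasing. Chebyshev's inequality, applied to the distribution proportional to $F_1\,d\mu$, yields
$$\frac{M_j(\sigma)}{M_1(\sigma)}\ge\frac{M_j(1)}{M_1(1)}=\gamma_j(h).$$
Together with Step 1, this gives
$$1-v(T)\ge\gamma_j(h)\,\frac1j\sum_{s=1}^j\varepsilon(\lambda_s+1).\tag{6}$$

**Step 3: average over $T$.** Under $\mathbb E_j$, the $\lambda_s$ form a multiset of size $j$ from $\{0,\dots,N-j\}$, with weight $a^{\sum_s\lambda_s}$. Let $Z_i$ be the total weight of multisets of size $i$ from this same range. The value $\ell$ occurs at least $i$ times with probability $a^{i\ell}Z_{j-i}/Z_j$. A uniformly chosen entry therefore equals $\ell$ with probability proportional to
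$$a^\ell\cdot\mathbf 1\{\ell\le N-j\}\sum_{i=1}^ja^{(i-1)\ell}Z_{j-i}.$$
This is a nonincreasing reweighting of the distribution proportional to $a^\ell$ on $\{0,\dots,N-1\}$. Under the latter distribution, $\varepsilon(\ell+1)$ has mean $1-V_1$. Since $\varepsilon$ decreases, Chebyshev's inequality and (6) complete the proof. ∎

**Part 1.** By (1), $P_2>P_1$ is equivalent to $1-V_1<a/(1+a)$, which is (A). Suppose that (A) fails. Then
$$\frac a{1+a}\le1-V_1\le\varepsilon(1)=\frac h{1+h},$$
so $a\le h$. The function $\gamma_j$ is nondecreasing, because
$$\gamma_j(e^{-2u})=1+\frac{\sinh((j-1)u)}{\sinh((j+1)u)}$$
and $y\coth y$ increases on $(0,\infty)$. Lemma A.2 now gives
$$1-V_j\ge\gamma_j(a)\frac a{1+a}=1-\frac1{[j+1]_a}.$$
By (1), $P_{j+1}\le P_1$ for every $j$.

**Part 2.** The quantity $A(T)$ is the mean of the increasing function $a^{-r}$ under the weights $h^{t_r}$, $1\le r\le k$. These are a nonincreasing reweighting of the weights $h^r$ on $\{1,\dots,N\}$. Hence $A(T)\le A(\{1,\dots,N\})$. By Lemma A.1,
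$$A(T)B(T)\le R_N:=\frac1{[N]_h}\sum_{d=1}^N(h/a)^d,$$
with equality at $T=\{1,\dots,N\}$. If $R_N\le1$, Lemma 3.2 shows that $P_k$ is nondecreasing, so no length beats $P_n$. If $R_N>1$, the same lemma at $k=N$ gives $P_{n-1}>P_n$.

Finally, a complementary length exists exactly when $\max_kP_k$ exceeds both $p_A$ and $p_H$. ∎

### A.5 Proof of Corollary 3.4

The quantity $R_N/h$ is the average of $a^{-d}$ over $1\le d\le N$ with weights $h^d$, so it increases in $N$. The limit of $R_N$ is infinite if $h\ge a$, and is $h(1-h)/(a-h)$ otherwise. This limit exceeds $1$ exactly when $1-a>(1-h)^2$.

For (A), let $b(u)=u/(e^u-1)$. Then $b'(u)=-\frac12+\frac u6+O(u^3)$ on $(0,\infty)$. By (2),
$$\varepsilon(d)=-\int_d^{d+1}b'(\eta u)\,du=\frac12-\frac{\eta(2d+1)}{12}+O(\eta^3d^3).$$
Put $x=1-a$, so that $\eta=\theta x^2+O(x^4)$. As $n\to\infty$, the weights in (A) converge to a geometric distribution with mean $1/x$ and third moment $O(x^{-3})$. The left side of (A) thus tends to $\frac12-\frac{\theta x}6+O(x^2)$. The right side is $\frac12-\frac x4+O(x^2)$. ∎

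### A.6 Proof of Proposition 3.5

Put $j=k-1$. By (M3), the human ranks $m$ items above $0$ with probability $q^m/[n]_q$. These items are disjoint from $T$ with probability $\binom{j+m}{m}e_{j+m}/(e_je_m)$. Indeed, each set of size $j+m$ can be split in $\binom{j+m}m$ ways, all of the same weight. By (M2),
$$\frac{e_{j+m}}{e_je_m}=q^{jm}\,\frac{\binom{N-m}{j}_q}{\binom Nj_q\binom{j+m}m_q}.$$
Substituting into (1) and using $\binom nk_q=\binom Nj_q[n]_q/[k]_q$ gives
$$\frac{P_k}p=\sum_{m=0}^{n-k}\frac{q^{km}\binom{N-m}{k-1}_q}{\binom nk_q}\cdot\frac{\binom{j+m}m}{\binom{j+m}m_q}.$$
Summing $q^{\|T\|}$ over the $k$-subsets of $\{0,\dots,N\}$ with minimum $m$ identifies the first factor as $\Pr(M=m)$. The second factor is at least $1$, and exceeds $1$ when $j,m\ge1$. If $2\le k\le n-1$, then $j\ge1$ and $\Pr(M=1)>0$. ∎

### A.7 Proof of Proposition 3.6

Write $L=1/p_A=[n]_a$. Below, $c$ and $C$ denote positive constants that depend only on $K$ and may change from line to line. Until Step 4, we assume that $L$ exceeds a sufficiently large $L_0(K)$.

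**Step 1: preliminary bounds.** Since $1-a\le1/L$, we have $\alpha\le2/L$ and $\eta\le2K/L$. The density of $\mu$ is therefore within constant factors of $(1+z)^{-2}$. Since $h^i\le a^{\lfloor i/K\rfloor}$, we have $[n]_h\le KL$. Bernoulli's inequality and $1+x\le e^x$ give
$$e^{-zS}\le Q_T(z)\le(1+z)^{-S}.\tag{7}$$

Put $m=\min(k,\lfloor L\rfloor)$. Every $T$ of size $k$ has $S\le\min(k,KL)\le Cm$.

Generate $T$ by (M1). Since $\Pr(G_i\ge g)\le a^g$, we have $\mathbb EG_i\le L$, and so $\Pr(G_i<2L)\ge\frac12$. Let $\mathcal G$ be the event that at least $m/4$ of $G_1,\dots,G_m$ are below $2L$. Hoeffding's inequality gives $\Pr(\mathcal G^c)\le e^{-m/8}$. On $\mathcal G$, every $r\le\lceil m/4\rceil$ has $t_r\le3L$ and $h^{t_r}\ge e^{-6K}$. In particular, $S\ge cm$ on $\mathcal G$.

By Lemma 3.2, $P_{k+1}-P_k$ has the sign of $\mathbb E_k\Gamma-\mathbb E_k\Lambda$. Here $\Gamma=v(1-B)$ is given by (5), and
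$$\Lambda=vB(A-1)=\int zQ_T\,d\mu\cdot\sum_{r=1}^k(a^{-r}-1)h^{t_r}.\tag{8}$$
Both are nonnegative. We also write $Y=\sum_{t\in T}h^t(1-h^t)$.

**Step 2: short lists.** Suppose $k\le\sqrt L$, so that $m=k$. By (7),
$$V_k\le e^{-k/8}+C/k\le C/k.$$
Since $\Lambda\le v(T)(a^{-k}-1)\le C\alpha k\,v(T)$, it follows that $\mathbb E_k\Lambda\le C\alpha$.

Restricting (5) to $z\le1/k$ and using (7) gives $\Gamma\ge cY/k^3$. For $i\le k$, each value of $G_i$ has probability at most $1/[n-i]_a\le1/(L-k)$. Hence $\Pr(L/8\le G_i<2L)\ge\frac14$. On this event, the $i$-th item $t$ satisfies
$$h^t(1-h^t)\ge\eta t\,h^{2t}\ge c\alpha L.$$
Therefore $\mathbb E_k\Gamma\ge c\alpha L/k^2$. This exceeds $\mathbb E_k\Lambda$ when $k$ is at most a small constant times $\sqrt L$.

**Step 3: long lists.** Suppose $k\ge\sqrt L$, so that $m$ is large. Restricting to $z\le1/m$ gives $\int zQ_T\,d\mu\ge c/m^2$. On $\mathcal G$, the sum in (8) is at least $c\alpha m^2$. Thus $\mathbb E_k\Lambda\ge c\alpha$.

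On $\mathcal G$, (5) and (7) give $\Gamma\le C(\alpha/m^2+Y/m^3)$. To bound $Y$, note that $Y\le\eta\sum_{t\in T}th^t$. If $k\le L$, the mean of this sum is at most $k(L+k)$ by (M1). If $k>L$, the sum is at most $[n]_h^2\le K^2L^2$. In both cases $\mathbb E_kY\le C\alpha Lm$.

Off $\mathcal G$, Lemma A.1 gives
$$\Gamma\le1-h^{2N}\le2K(1-a^n)\le2K\alpha L.$$
Combining these bounds yields $\mathbb E_k\Gamma\le C\alpha L/m^2$. This is below $\mathbb E_k\Lambda$ once $m$ exceeds a large constant times $\sqrt L$. For large $L$, the value $\lfloor L\rfloor$ exceeds that threshold, so it suffices that $k$ does. This proves the first assertion.

**Step 4: equal accuracies with $L\le L_0$.** Here $K=1$, and it remains to bound $k^*$ by a universal constant. This is immediate if $n\le2L_0$. Otherwise, $[n]_q\le L_0$ forces $q\le q_0$ for a universal $q_0<1$.

In Proposition 3.5, we have $\Pr(M=m)\le q^{km}$ and $\binom{k-1+m}m\le k^m$. Hence
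$$P_k/p-1\le\sum_{m\ge1}(kq^k)^m\le2kq^k\qquad\text{whenever }kq_0^k\le\tfrac12.$$
For $k=2$, the term $M=1$ alone gives
$$P_2/p-1\ge\frac{q^2(1-q)[n-2]_q}{[n]_q[n-1]_q}\ge\frac{q^2(1-q_0)}{L_0^2}.$$
Since $kq_0^{k-2}\to0$, we have $P_k<P_2$ for all $k$ beyond a universal constant. ∎

### A.8 Proof of Proposition 3.7

Let $\omega_i$ be the probability that the rule picks item $i$. Exchanging the labels $i$ and $i+1$ changes each ranking's inversion count by exactly one. It therefore multiplies the probability of a pair of rankings by at least $ah$. By neutrality, $\omega_{i+1}\ge ah\,\omega_i$. Summing gives $1\ge\omega_0[n]_{ah}$. ∎

### A.9 Proof of Proposition 3.8

Keep the notation of Section A.7. Let $j=k-1$ be of order $\sqrt L$, and draw $T$ of size $j$. Put
$$S_2=\sum_{t\in T}h^{2t},\qquad s=\mathbb E_jS,\qquad m_1=\frac{[n]_{ah}}L,\qquad m_2=\frac{[n]_{ah^2}}L.$$
Since $a^i\le(ah)^{\lfloor i/(K+1)\rfloor}$, we have $1/(K+1)\le m_1\le1$.

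**Step 1: fluctuations of $S$.** The variables $X_i=h^{G_i}$, $i\le j$, are independent and lie in $[0,1]$. By (M1), $S$ and $S_2$ differ from $\sum_iX_i$ and $\sum_iX_i^2$ by at most $2\eta j^2=O(1)$. Also,
$$\mathbb EX_i=\frac{[n-i]_{ah}}{[n-i]_a}=m_1+O(j/L),\qquad \mathbb EX_i^2=m_2+O(j/L).$$
It follows that
$$s=jm_1+O(1),\qquad \mathbb E_jS_2=jm_2+O(1),\qquad \operatorname{Var}S=j(m_2-m_1^2)+O(\sqrt j).$$
Hoeffding's inequality gives $\mathbb E_j|S-s|^3=O(j^{3/2})$ and $\Pr(S<s/2)\le e^{-cj}$.

**Step 2: expansion of $V_j$.** Suppose $S\ge s/2$. By (7), the range $z>j^{-2/3}$ contributes at most $e^{-cj^{1/3}}$ to $v(T)$. On the remaining range, the density of $\mu$ is $1-2z+O(z^2+\eta)$, and
$$Q_T(z)=e^{-zS}\Big(1+\tfrac12z^2S_2+O(jz^3+j^2z^4)\Big).$$
Since $\eta=O(j^{-2})$, integration gives
$$v(T)=\frac1S-\frac2{S^2}+\frac{S_2}{S^3}+O(j^{-3}).$$
Expanding around $S=s$, we obtain
$$v(T)=\frac1s-\frac{S-s+2}{s^2}+\frac{(S-s)^2+S_2}{s^3}+O\Big(\frac{|S-s|^3}{j^4}+\frac{1+|S-s|}{j^3}\Big).$$
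The event $S<s/2$ contributes an exponentially small amount to all the expectations involved. By Step 1,
$$V_j=\frac1s\left(1-\frac1j-\frac{2(m_1-m_2)}{jm_1^2}+O(j^{-3/2})\right).\tag{9}$$

**Step 3: a sharper value of $s$.** Let $\pi_j(t)$ be the probability that $t\in T$ under $\mathbb E_j$. Removing $t$ from $T$ gives the standard recursion for inclusion probabilities (Chen, Dempster and Liu, 1994):
$$\pi_j(t)=\zeta_ja^t\big(1-\pi_{j-1}(t)\big),\qquad \zeta_j=\frac{e_{j-1}}{e_j}=\frac{[j]_a}{L-[j]_a}.$$
Since $[j]_a=j+O(1)$, each of $\zeta_j,\zeta_{j-1},\zeta_{j-2}$ equals $j/L+O(1/L)$. The recursion then gives $\pi_{j-1}(t)=ja^t/L+O(1/L)$, uniformly in $t$. Consequently,
$$s=\sum_{t=1}^Nh^t\pi_j(t)=\frac{\zeta_j}{\bar p}\left(1-\frac jL(1-\delta_A)+O(1/L)\right).\tag{10}$$
We also have
$$\frac{[k]_a}{L\zeta_j}=\left(1+\frac{a^j}{[j]_a}\right)\left(1-\frac{[j]_a}L\right)=1+\frac1j-\frac jL+O(1/L).\tag{11}$$
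Insert (9)–(11) into (1), and use $(m_1-m_2)/m_1^2=\delta_H\bar pL$. The result is
$$\frac{P_k}{\bar p}=1-\frac{\delta_Aj}L-\frac{2\delta_H\bar pL}j+O(L^{-3/4}).$$
Replacing $j$ by $k$ changes this by $O(1/L)$, which proves (3).

**Step 4: locating the maximum.** By Proposition 3.6, $k^*$ is of order $\sqrt L$. The two correction terms in (3) sum to
$$\sqrt{2\delta_A\delta_H\bar p}\,\Big(\frac k{k_0}+\frac{k_0}k\Big).\tag{12}$$
By passing to subsequences, it suffices to treat two cases.

*Case 1: $\alpha n$ is bounded away from zero.* Then so is $\alpha L\ge1-a^n$. In the sum
$$\delta_A=\bar p\sum_{t=0}^N(ah)^t(1-a^t),$$
each summand with $L/2\le t\le L-1$ is bounded below by a positive constant. Since $\bar p\ge1/L$, the quantity $\delta_A$ is bounded away from zero. The same holds for $\delta_H$. Thus $k_0$ is of order $\sqrt L$, and the coefficient in (12) is of order $L^{-1/2}$. This dominates the error in (3). Comparing $k^*$ with $\lceil k_0\rceil$ gives $k^*/k_0\to1$.

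*Case 2: $\alpha n\to0$.* Now $p_A\sim\bar p\sim1/n$ and $\delta_H/\delta_A\sim\eta/\alpha$, so $k_0\sim\sqrt{2n\eta/\alpha}$. Take $|T|=k$ of order $\sqrt n$. Since $h^t\to1$ uniformly, $S\sim k$. Substituting $z=u/k$ and using (7) gives, uniformly in $T$ and $t$,
$$\int zQ_T\,d\mu\sim\frac1{k^2},\qquad \int\frac{z^2Q_T}{1+zh^t}\,d\mu\sim\frac2{k^3}.$$
Equation (8) then gives $\Lambda\sim\alpha/2$. We have $Y\sim\eta\|T\|$ uniformly, and $\mathbb E_k\|T\|\sim kn/2$ by (M1). The first term in (5) contributes only $O(\eta/k^2)$, so $\mathbb E_k\Gamma\sim\eta n/k^2$. Hence
$$\mathbb E_k\Gamma\,/\,\mathbb E_k\Lambda\sim(k_0/k)^2.$$
This ratio is at most $1$ at $k=k^*$ and at least $1$ at $k=k^*-1$. Therefore $k^*/k_0\to1$.

In both cases, substituting $k^*$ into (3) and (12) proves the rest of (4). ∎

### A.10 Proof of Corollary 3.9

Put $q_i=e^{-\phi_i}$, $L=1/p_2$, and $\delta_i=\bar p\sum_{t=0}^N(q_1q_2)^t(1-q_i^t)$. Let $P_k^{(i)}$ be the success probability when agent $i$ makes the shortlist. The quantities $p_1,p_2,\bar p$ are all of order $1/L$, so $k_\times$ is of order $\sqrt L$. Applying (3) to both assignments gives
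$$\frac{P_k^{(1)}-P_k^{(2)}}{\bar p}=(\delta_1p_1-\delta_2p_2)\Big(\frac{k_\times^2}k-k\Big)+O(L^{-3/4}).$$
The hypotheses keep $(\phi_1-\phi_2)L$ bounded away from zero and $\phi_1L$ bounded above. In the sum
$$\delta_1-\delta_2=\bar p\sum_{t=0}^N(q_1q_2)^t(q_2^t-q_1^t),$$
the terms with $L/2\le t\le L-1$ therefore give $\delta_1-\delta_2\ge c$. Hence $\delta_1p_1-\delta_2p_2\ge c/L$. For $\theta\ne1$, the main term has magnitude at least a positive constant times $L^{-1/2}$, and it has the sign of $1-\theta$. ∎
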